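# Sharp Limits for Fair and Transferable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation satisfies demographic parity if it has the same distribution in both sensitive groups. Oneto, Donini, Maurer and Pontil relax this condition to equality of means and prove that it transfers to new tasks, with an error that vanishes independently of the dimension. We determine what remains of such a guarantee when the distance between the means is replaced by the Wasserstein distance between the distributions. Suppose that deleting $k$ input directions makes every task exactly fair, and that the learner may delete $Lk$. For large $k$, with enough tasks but subexponentially many samples, the minimax squared distance on a new task is $1/L$. It is attained by a spectral rule that never reads the sensitive attribute. With arbitrarily large samples, the best dimension-free guarantee improves only to $1/(L+1/2)$. When the tasks are known exactly and each must be protected, $1/L$ is attainable in polynomial time, and any smaller constant is Unique-Games-hard.

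## 1 Introduction

Learned representations are often reused on tasks for which they were not trained. One would like their fairness to survive this reuse. Demographic parity is a natural requirement here, because every model built on the representation inherits it.

Oneto, Donini, Maurer and Pontil [15] study this question for a linear representation $x\mapsto A^\top x$. They replace parity by the convex constraint $A^\top c=0$, where $c$ is the difference between the group means of a task. They then bound the expected value of $\|A^\top c\|^2$ on a new task by its average over $T$ training tasks, plus a term that tends to zero with $T$ in every dimension. They describe the relaxation as crude, and it is natural to ask how far the guarantee extends towards parity itself.

We answer this question for the squared Wasserstein distance between the represented groups. This quantity dominates $\|A^\top c\|^2$, vanishes exactly under parity, and controls the disparity of every Lipschitz model. Since $A=0$ is fair, the learner needs a budget. We assume that inputs lie in the unit ball and that deleting some $k$ directions gives exact parity on all tasks. The learner may delete $j\ge k$ directions.

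Our main contribution is to show that the best dimension-free guarantee does not tend to zero, and to find its value. It is at least $k/(j+k)$ for every sample size. For $j=Lk$ and $k\to\infty$ we obtain the exact constants.

| Information available | Criterion | Optimal squared distance |
|---|---|---|
| $T\gg k$ tasks, $e^{o(k)}$ samples | mean over new tasks | $1/L$ |
| Arbitrarily large finite samples | mean over new tasks | $1/(L+1/2)$ |
| Exact distributions, polynomial time | worst given task | $1/L$ |

The first two rows are unconditional. The lower bound in the last row, stated for integer $L$, uses the Unique Games Conjecture. Under $\mathrm P\ne\mathrm{NP}$ alone we obtain $1/(L+1/2)$.

Sec. 2 reviews earlier work. Sec. 3 describes the setting and two learning rules. Sec. 4 contains the statistical bounds and Sec. 5 the computational ones. Sec. 6 lists open questions.

## 2 Related work

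In [16], the approach of [15] is extended to maximum mean discrepancy and Sinkhorn divergences, which compare distributions after smoothing. In [3, 9, 14, 19], the sensitive information is removed by matching first or second moments. The closest minimax results we know are those of [1, 2], which determine how much of an unknown mean shift or attribute direction survives linear erasure. In our setting, the difference between the groups need not appear in any moment of low order.

Two impossibility results are also related. In [10], it is shown that no nonconstant representation is fair for all input distributions. In [7], it is shown that finite samples cannot certify the parity of encoders that retain too much information. Here the tasks come from one environment, an exactly fair representation exists, and we ask how closely it can be approached. To our knowledge, this trade-off has not been determined before.

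The spiked transport model of [13] also concerns distributions that differ along $k$ directions. It assumes that the remaining coordinates are independent of those directions. Parity does not imply this independence, and our lower bounds exploit its absence.

We borrow several ideas. Hiding a pairing until samples collide is standard in distribution testing; see [6] for transport distances. Concavity of transport cost in the metric is used in [18]. Removing leading principal components is a known heuristic for embeddings [12]. The reweighting in Sec. 5 follows the vertex-direction method of optimal design [20], and the hardness proof combines XOR secret sharing with the vertex cover results of [5, 8].

## 3 Method

A task is a pair $\mu=(\mu^1,\mu^2)$ of distributions on the unit ball of $\mathbb R^d$, one for each group. An environment $\rho$ is a distribution over tasks. We draw $T$ tasks independently from $\rho$, and the learner receives from each a dataset $\mathbf z_t$ of $m$ independent points per group. Our rules ignore the outputs, and in the lower bounds the outputs may be taken constant. We write
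$$C_\mu=\tfrac12\big(\mathbb E_{\mu^1}xx^\top+\mathbb E_{\mu^2}xx^\top\big),\qquad C=\mathbb E_{\mu\sim\rho}C_\mu,$$
and let $\hat C$ be the average of $xx^\top$ over all $2mT$ points.

For $D\succeq0$, define the *gap*
$$g_\mu(D)=\min\ \mathbb E\,\langle x-x',D(x-x')\rangle,\qquad G_\rho(D)=\mathbb E_{\mu\sim\rho}\,g_\mu(D),$$
where the minimum is over couplings of $x\sim\mu^1$ and $x'\sim\mu^2$. If $D=AA^\top$, then $g_\mu(D)$ is the squared 2-Wasserstein distance between the laws of $A^\top x$ and $A^\top x'$. It is monotone, positively homogeneous and concave in $D$.

For an integer $j$, let
$$\mathcal D_j=\{D:\ 0\preceq D\preceq I,\ \operatorname{tr}(I-D)\le j\},$$
and let $\mathcal P_j$ consist of the orthogonal projections in $\mathcal D_j$. These projections delete at most $j$ directions, while $\mathcal D_j$ also allows partial shrinkage. We bound the spectral norm because, under the normalization $\|A\|_F=1$ of [15], the matrix $I/\sqrt d$ has gap at most $4/d$ although it hides nothing.

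The polytope $\{u\in[0,1]^d:\sum_i u_i\le j\}$ has integer vertices, so every $D\in\mathcal D_j$ is the mean of a random $P\in\mathcal P_j$. By concavity,
$$\mathbb E_P\,g_\mu(P)\le g_\mu(D)\quad\text{for every }\mu. \tag{1}$$
A randomized learner therefore loses nothing by returning projections.

We call $\rho$ *$k$-repairable* if $G_\rho(P)=0$ for some $P\in\mathcal P_k$. The best dimension-free guarantee is
$$\mathcal M_{T,m}(k,j)=\sup_d\ \inf_{\hat D}\ \sup_{\rho\ k\text{-repairable}}\mathbb E\,G_\rho(\hat D),$$
where $\hat D$ ranges over all randomized learners with values in $\mathcal D_j$.

We use two rules. For $S=\sum_i\lambda_ie_ie_i^\top\succeq0$ and $\tau>0$, put
$$D_\tau(S)=\sum_i\frac{\tau}{\max(\lambda_i,\tau)}\,e_ie_i^\top.$$
The *spectral rule* returns $D_\tau(\hat C)$, which does not depend on the group labels. Since $1-1/u\le u/4$ for $u>0$,
$$\operatorname{tr}\big(I-D_\tau(S)\big)\le\frac1{4\tau}\sum_{\lambda_i>\tau}\lambda_i. \tag{2}$$
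The *plug-in rule* minimizes $\sum_tg_{\mathbf z_t}(P)$ over $\mathcal P_k$, where $g_{\mathbf z}$ is the gap between the two empirical distributions of $\mathbf z$.

The following lemma explains why the spectral rule works. After whitening, a coupling that moves points along $k$ directions has mean cost at most $4k$, whatever those directions are.

**Lemma 1.** *Let $S\succ0$, and let $P=BB^\top$, where $B$ has $d-k$ orthonormal columns. Put $H=S^{-1}-B(B^\top SB)^{-1}B^\top$. Then $0\preceq H\preceq S^{-1}$ and $\operatorname{rank}H=\operatorname{tr}(HS)=k$. For every task,*
$$g_\mu(S^{-1})\le4\operatorname{tr}(HC_\mu)+\frac{g_\mu(P)}{\lambda_{\min}(S)}.$$

**Proof.** The matrix $S^{1/2}HS^{1/2}$ is the orthogonal projection onto the complement of the range of $S^{1/2}B$. This gives the claims about $H$. For $u=x-x'$,
$$\begin{aligned}\langle u,S^{-1}u\rangle&=\langle u,Hu\rangle+\langle B^\top u,(B^\top SB)^{-1}B^\top u\rangle\\&\le2\langle x,Hx\rangle+2\langle x',Hx'\rangle+\|Pu\|^2/\lambda_{\min}(S).\end{aligned}$$
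Take expectations under a coupling that attains $g_\mu(P)$. ∎

## 4 Learning bounds

We now give the statistical result. Its proof uses facts about random projections and a bound for the plug-in rule, which are collected in the appendix.

**Theorem 2.** *Let $1\le k\le j$ and $T,m\ge1$ be integers.*

*(i) We have*
$$\frac{k}{j+k}\le\mathcal M_{T,m}(k,j)\le\frac kj+4\sqrt{\frac kT}.$$
*More generally, in every environment the spectral rule $\hat D=D_{1/(4j)}(\hat C)$ lies in $\mathcal D_j$ and satisfies*
$$\mathbb E\,G_\rho(\hat D)\le\min_{P\in\mathcal P_k}G_\rho(P)+\frac kj+4\sqrt{\frac kT}.$$

*(ii) If $\epsilon\in(0,1)$ and $k\ge16\epsilon^{-2}\ln(3Tm/\epsilon)$, then*
$$\mathcal M_{T,m}(k,j)\ge(1-\epsilon)^4\,\frac kj.$$

*(iii) With arbitrarily large samples,*
$$\Big(1-\sqrt{2/k}\Big)\frac{k}{j+k/2}\le\inf_{T,m}\mathcal M_{T,m}(k,j)\le\frac{k}{j+k/2}.$$

**Proof.** *Upper bound in (i).* Let $S$ be obtained from $\hat C$ by raising each eigenvalue below $\tau$ to $\tau$. Then $S\succeq\hat C$, $S\succeq\tau I$ and $D_\tau(\hat C)=\tau S^{-1}$. Fix $P\in\mathcal P_k$, take $H$ from Lemma 1, and write $\Delta=\|C-\hat C\|_F$.

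We have $\operatorname{tr}(H\hat C)\le k$. Also $\|\tau H\|_F\le\sqrt k$, since $0\preceq\tau H\preceq I$ and $H$ has rank at most $k$. Multiplying the bound of Lemma 1 by $\tau$ and averaging over tasks gives
$$G_\rho\big(D_\tau(\hat C)\big)\le G_\rho(P)+4k\tau+4\sqrt k\,\Delta. \tag{3}$$
The matrix $\hat C$ is an average of $T$ independent matrices with mean $C$ and Frobenius norm at most one, so $\mathbb E\Delta\le T^{-1/2}$. Take $\tau=1/(4j)$ and use (2) for the budget.

*Upper bound in (iii).* Put $M=4j+2k$ and $\tau=1/M$, so that $4k\tau=k/(j+k/2)$. Let $s$ be the sum of the eigenvalues of $\hat C$ that exceed $\tau$. There are at most $M$ of them.

If $s\le4j\tau$, return $D_\tau(\hat C)$. It lies in $\mathcal D_j$ by (2), and (3) applies.

Otherwise use the plug-in rule. In this case the eigenvalues of $C$ other than its $M$ largest have sum
$$\beta_M\le1-s+\sqrt M\,\Delta\le\frac{k}{2j+k}+\sqrt M\,\Delta.$$
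By Lemma 6, the gap is at most $2\beta_M+\omega_M(m)+Y$, where $Y\ge0$ and $\mathbb EY\le12\sqrt{km/T}$. The combined learner therefore has expected gap at most
$$\frac{k}{j+k/2}+4\sqrt{\frac MT}+\omega_M(m)+12\sqrt{\frac{km}T}.$$
This does not depend on $d$. Let $T\to\infty$ and then $m\to\infty$.

*Environments for the lower bounds.* Fix $\epsilon\in(0,1)$, and set
$$N=\lceil2Tm^2/\epsilon\rceil,\qquad\ell=16\epsilon^{-2}\ln(3Tm/\epsilon).$$
These satisfy $2N^2e^{-\epsilon^2\ell/4}\le\epsilon$.

Let $\nu$ be a distribution on the unit sphere. Let $K$ be a random $k$-dimensional subspace, with projection $\Pi_K$, such that the reflection $R=I-2\Pi_K$ always preserves $\nu$. A task from the environment $\rho_K$ is generated by drawing $x_1,\dots,x_N$ independently from $\nu$. The first group is uniform on these points and the second is uniform on $Rx_1,\dots,Rx_N$. Deleting $K$ makes the groups identical, so $\rho_K$ is $k$-repairable.

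Sampling a training task amounts to choosing $2m$ indices in $\{1,\dots,N\}$. With probability at least $1-2Tm^2/N\ge1-\epsilon$, no task repeats an index. This event is independent of $K$. Given this event and $K$, the training points are independent with law $\nu$. On this event the learner's output is thus independent of $K$. By (1), we may assume that the output is a projection. Averaging over $K$ gives
$$\mathcal M_{T,m}(k,j)\ge(1-\epsilon)\inf_{P\in\mathcal P_j}\mathbb E\,\frac1N\sum_{a=1}^N\min_b\|P(x_a-Rx_b)\|^2, \tag{4}$$
because every coupling must send the mass of $x_a$ to points $Rx_b$. The expectation is over $K$ and a new task.

*Proof of (ii).* Take $d=2j$, and let $\nu$ and $K$ be uniform. Fix $P$ of rank $q\ge j$. Each vector $x_a-Rx_b$ has a rotation-invariant law. With the notation of Lemma 4, and with independent factors,
$$\|P(x_a-Rx_b)\|^2\ \sim\ \begin{cases}4\,Z_{k,d}\,Z_{q,d},&a=b,\\4\,Z_{d-1,2d-2}\,Z_{q,d},&a\ne b.\end{cases}$$
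The two means are at least $k/j$ and $1$, respectively. In each factor the first index is at least $k\ge\ell$. By Lemma 4 and a union bound, all $N^2$ quantities are at least $(1-\epsilon)^2k/j$ with probability at least $1-\epsilon$. Substituting in (4) proves (ii).

*Adding tags.* When $N$ is very large, unrelated points in dimension $2j$ come close to each other. We prevent this by giving each point a random tag, which it shares with its reflection.

Let $h=\lceil j/\epsilon+\ell\rceil$ and $\beta\in(0,1)$. Let $\nu$ be the law of
$$x=\big(\sqrt{1-\beta}\,v,\ \sqrt\beta\,\xi\big)\in\mathbb R^{2j}\oplus\mathbb R^h.$$
Here $v$ is a random unit vector, and $\xi$ is an independent uniform unit vector. The subspace $K$ lies in $\mathbb R^{2j}$, and its reflection preserves the law of $v$. Put $u=2\Pi_Kv$.

Fix $P\in\mathcal P_j$, and let $Q$ project onto $\operatorname{Ran}P\cap\mathbb R^h$. Its rank is $q\ge h-j\ge\max\{\ell,(1-\epsilon)h\}$. For $a\ne b$,
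$$\|P(x_a-Rx_b)\|^2\ge\beta\|Q(\xi_a-\xi_b)\|^2\ \sim\ 4\beta\,Z_{h-1,2h-2}\,Z_{q,h}.$$
With probability at least $1-\epsilon$, all these quantities are at least $2\beta(1-\epsilon)^3$.

For $a=b$, the squared distance is distributed as $(1-\beta)\langle u,D_0u\rangle$. Here $D_0$ is the upper left block of $P$, which belongs to $\mathcal D_j$ in dimension $2j$. Define
$$\Gamma=\inf_{D_0\in\mathcal D_j}\mathbb E\min\{(1-\beta)\langle u,D_0u\rangle,\ 2\beta\}.$$
The right side of (4) is then at least $(1-\epsilon)^4(\Gamma-2\beta\epsilon)$. Letting $\epsilon\to0$ gives
$$\mathcal M_{T,m}(k,j)\ge\Gamma\quad\text{for all }T,m. \tag{5}$$
The expectation defining $\Gamma$ is concave and monotone in $D_0$. It therefore suffices to consider projections $D_0$ of rank $j$.

*Lower bound in (i).* Let $v$ be uniform on $\{\pm(2j)^{-1/2}\}^{2j}$, let $K$ be spanned by a uniformly chosen set of $k$ coordinates, and take $\beta=k/(j+k)$. Then $(1-\beta)\|u\|^2=2\beta$, so the minimum equals its first argument. Since $\mathbb Euu^\top=(k/j^2)I$, we get $\Gamma=(1-\beta)k/j=k/(j+k)$.

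*Lower bound in (iii).* Let $v$ and $K$ be uniform, and take $\beta=k/(2j+k)$. Then
$$X=(1-\beta)\langle u,D_0u\rangle\ \sim\ 4(1-\beta)Z_{k,2j}Z_{j,2j},\qquad\mathbb EX=2\beta.$$
By Lemma 4, $\operatorname{Var}X/(\mathbb EX)^2\le(1+2/k)^2-1\le8/k$. Hence
$$\mathbb E\min\{X,2\beta\}=2\beta-\tfrac12\mathbb E|X-2\beta|\ge2\beta\big(1-\sqrt{2/k}\big).$$
Now apply (5). ∎

Several remarks help to interpret the theorem.

1. The obstruction is absent for means. Let $\hat\Sigma$ be the empirical second moment of the sample mean differences, as in [15], and let $\Sigma=\mathbb E\hat\Sigma$. In a $k$-repairable environment, the projection $\hat P$ that deletes the top $k$ eigenvectors of $\hat\Sigma$ satisfies $\operatorname{tr}(\hat P\Sigma)\le2/m+2k\|\Sigma-\hat\Sigma\|_\infty$. By the concentration bound of [15], this tends to zero uniformly in $d$ as $T,m\to\infty$. Part (i) shows that no algorithm extends this conclusion to the gap.

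2. For fixed relative accuracy, the lower bounds use dimension $O(j+\ln(Tm))$. Once $d$ exceeds a constant multiple of $j$, beating them by a fixed factor requires exponentially many samples in $d$. In a fixed dimension the gap does tend to zero, by Lemma 6 with $M=d$.

3. In the proof of (ii), the projected groups on the new task are at distance at least $(1-\epsilon)\sqrt{k/j}$, with probability at least $1-2\epsilon$. A 1-Lipschitz score, the distance to the first group's support, then separates them perfectly. We do not claim that this score can be learned from few samples.

4. The spectral rule satisfies (3) for every $k$ and every sensitive attribute at once. If a task has group proportions $\pi_1,\pi_2$ and is sampled accordingly, the same proof bounds $4\pi_1\pi_2g_\mu$, using $\pi_1\pi_2\|a-b\|^2\le\pi_1\|a\|^2+\pi_2\|b\|^2$. For fixed $j/k$ and large $k$, part (iii) says that unlimited group labels are worth, in the worst case, only $k/2$ further deleted directions.

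## 5 Computational bounds

We now remove sampling from the problem. The input is an explicit list of finitely supported tasks $\mu_1,\dots,\mu_T$. As in the constraint of [15], fairness is required on each of them. The list is $k$-repairable if one $P\in\mathcal P_k$ has zero gap on every task.

**Theorem 3.** *(i) Given a $k$-repairable list, with $1\le k\le j\le d$, and $\epsilon\in(0,1)$, one can compute $D\in\mathcal D_j$ such that*
$$\max_tg_{\mu_t}(D)\le(1+\epsilon)^2\,\frac kj.$$
*The algorithm takes $O(d^2\epsilon^{-4}\ln(2d/\epsilon))$ rounds, each consisting of an eigendecomposition and $T$ transport linear programs.*

*(ii) Fix an integer $L\ge1$ and $\epsilon>0$. Given a list and an integer $k$, it is NP-hard to distinguish the case that the list is $k$-repairable from the case that*
$$\max_tg_{\mu_t}(D)\ge\frac1{L+1/2}-\epsilon\quad\text{for every }D\in\mathcal D_{Lk}.$$
*Under the Unique Games Conjecture, $1/(L+1/2)$ can be replaced by $1/L$. Each task may be assumed to have at most $2^{2L+1}$ points.*

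**Proof.** *Part (i).* Put $C_t=C_{\mu_t}+(\epsilon/d)I$ and $\eta=\epsilon^3/(4d^2)$. Start from $S=C_1$. While some task has $g_{\mu_t}(S^{-1})>4k(1+\epsilon)$, update
$$S\leftarrow\frac{S+\eta C_t}{1+\eta}.$$
Throughout, $S\succeq(\epsilon/d)I$ and $\operatorname{tr}S\le1+\epsilon$. On termination, return $D=D_\tau(S)$ with $\tau=(1+\epsilon)/(4j)$. By (2), $D\in\mathcal D_j$. Since $D\preceq\tau S^{-1}$, every gap is at most $(1+\epsilon)^2k/j$.

To bound the number of rounds, let $BB^\top$ be a repairing projection. Enlarge its kernel to dimension exactly $k$, and let $U$ be an orthonormal basis of that kernel. Consider the potential
$$\Phi(S)=\ln\det S-\ln\det(B^\top SB)=-\ln\det(U^\top S^{-1}U).$$
It stays in $[k\ln(\epsilon/d),\,k\ln2]$, and $\Phi(aS)=\Phi(S)+k\ln a$ for $a>0$.

At an update, Lemma 1 gives $\operatorname{tr}(HC_t)>k(1+\epsilon)$. Also $\operatorname{tr}(S^{-1}C_t)\le2d/\epsilon$. For $X\succeq0$,
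$$\operatorname{tr}X-\tfrac12(\operatorname{tr}X)^2\le\ln\det(I+X)\le\operatorname{tr}X.$$
Apply the lower estimate to the first term of $\Phi$ and the upper estimate to the second. The potential increases by at least
$$\eta\operatorname{tr}(HC_t)-\frac{2\eta^2d^2}{\epsilon^2}-k\eta\ge\frac{\eta k\epsilon}2.$$
There are therefore at most $8d^2\epsilon^{-4}\ln(2d/\epsilon)$ updates.

*Part (ii).* We use the following results on hypergraphs with $n$ vertices and edges of size at most $p$. For every $p\ge3$ and $\delta>0$, it is NP-hard to distinguish between these cases [5]:

- some set of at most $(1/(p-1)+\delta)n$ vertices meets every edge;
- every set of at least $\delta n$ vertices contains an edge.

Under the Unique Games Conjecture, the same holds for $p\ge2$ with $1/p$ in place of $1/(p-1)$ [8]. As usual, vertex weights in these constructions are removed by duplicating vertices.

Take $p=2L+1$ for the first statement and $p=2L$ for the second. Fix a small $\zeta>0$ and take $\delta=\zeta/L$. Replace each vertex by a block of $w=\lceil p^2/\zeta^3\rceil$ coordinates. Set $d=nw$ and $k=\lfloor(1/2+\zeta)d/L\rfloor$.

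For each edge, of size $q$, and each set $J$ containing one coordinate from each of its blocks, create a task supported on $\{\pm q^{-1/2}\}^J$. The first group is uniform on the points with an even number of minus signs, and the second on those with an odd number. The two groups have the same marginal on every proper subset of $J$. In the first case above, deleting the blocks of the cover therefore repairs the list, using at most $k$ directions.

In the second case, let $D\in\mathcal D_{Lk}$. Its diagonal entries lie in $[0,1]$ and have mean at least $1/2-\zeta$. Call a coordinate $i$ good if $D_{ii}\ge1/2-3\zeta$. At least $2\zeta d$ coordinates are good. Hence at least $\zeta n$ blocks contain at least $\zeta w$ good coordinates each, and these blocks contain an edge.

Form $J$ by choosing a uniformly random good coordinate in each block of that edge. Since $\sum_{i'}D_{ii'}^2\le1$ for every $i$,
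$$\mathbb E\sum_{i\ne i'\in J}D_{ii'}^2\le\frac{p^2}{\zeta w}\le\zeta^2.$$
For some choice of $J$, the principal submatrix thus satisfies $D_J\succeq\sigma I$, where $\sigma=1/2-4\zeta$. Points from different groups have squared Euclidean distance at least $4/p$. The gap of this task is therefore at least $4\sigma/p$, which tends to $2/p$ as $\zeta\to0$. This is the claimed constant for both choices of $p$.

The list has polynomial size. Replacing $q^{-1/2}$ by a slightly smaller rational makes it rational, at an arbitrarily small loss. ∎

We add three remarks.

1. A proof of the Unique Games Conjecture was recently announced in [17]. With that result, the constant $1/L$ in part (ii) is an NP-hardness threshold.

2. Part (i) can be achieved with projections. Apply Lemma 5 to the $n$ differences between support points of a common task. For $\epsilon\le1/2$, the resulting projection deletes at most $j/(1-\epsilon)+O_\epsilon(\ln 2n)$ directions and has gap at most $(1+\epsilon)^4k/j$ on every task.

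3. On the hard lists, even linear models show a disparity. Let $D=AA^\top$ and let $E$ embed $\mathbb R^J$ in $\mathbb R^d$. The vector $b=\sqrt{\sigma/q}\,A^\top ED_J^{-1}\mathbf 1$ has norm at most one. The score $\langle b,A^\top x\rangle$ equals $\sqrt\sigma/q$ times the sum of the signs of $x$. Scores from different groups thus differ by at least $2\sqrt\sigma/p$, which is of order $1/L$.

## 6 Conclusion

We have determined how far a dimension-free transfer guarantee can be extended from group means to group distributions. The attainable gap is governed by the ratio between the number of directions that must be deleted and the number that may be deleted. A rule that ignores the sensitive attribute is asymptotically optimal unless the sample is exponentially large, and even unlimited data give only a small improvement.

Three questions remain open: how the constant passes from $1/L$ to $1/(L+1/2)$ as the sample grows, what the sharp constants are for linear models alone, and how the picture changes for noisy or nonlinear representations.

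## Appendix

We first record the facts about random projections used above, and then analyze the plug-in rule.

### A Random projections

Let $Z_{q,n}$ be the squared length of the first $q$ coordinates of a uniform unit vector in $\mathbb R^n$. For $q<n$ it has the $\mathrm{Beta}(q/2,(n-q)/2)$ distribution, and $Z_{n,n}=1$. Part (a) below follows from Lemma 2.2 of [4]. The other parts are standard properties of the sphere and the Beta distribution.

**Lemma 4.** *(a) For $\epsilon\in(0,1)$,*
$$\Pr\{Z_{q,n}\le(1-\epsilon)q/n\}\le e^{-\epsilon^2q/4},\qquad\Pr\{Z_{q,n}\ge(1+\epsilon)q/n\}\le e^{-\epsilon^2q/12}.$$

*(b) $\mathbb EZ_{q,n}=q/n$, and $\mathbb EZ_{q,n}^2=\frac{q(q+2)}{n(n+2)}\le(1+2/q)(q/n)^2$.*

*(c) If $u\in\mathbb R^n$ has a rotation-invariant law and $Q$ is a fixed projection of rank $q$, then $\|Qu\|^2\sim\|u\|^2Z_{q,n}$, with independent factors.*

*(d) For independent uniform unit vectors $\xi,\xi'\in\mathbb R^n$, with $n\ge2$, we have $\|\xi-\xi'\|^2\sim4Z_{n-1,2n-2}$.*

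**Lemma 5.** *Given $D\in\mathcal D_j$, a set of $n$ vectors and $\epsilon\in(0,1/2]$, one can sample a projection $P$ that deletes at most $j/(1-\epsilon)+O_\epsilon(\ln 2n)$ directions. With probability at least $1/2$, it satisfies $\|Pu\|^2\le(1+\epsilon)^2\langle u,Du\rangle$ for every given vector $u$.*

**Proof.** Delete the eigenvectors of $D$ with eigenvalue below $\epsilon$. Each contributes at least $1-\epsilon$ to $\operatorname{tr}(I-D)$. Round the other eigenvalues up to powers of $(1+\epsilon)^{-1}$. This leaves at most $s=1+\log_{1+\epsilon}(1/\epsilon)$ eigenspaces.

Put $q_0=12\epsilon^{-2}\ln(2ns)$. In an eigenspace of dimension $r$ and rounded eigenvalue $\theta$, keep a uniformly random subspace of dimension $\lfloor\theta r\rfloor$ if this is at least $q_0$, and keep nothing otherwise. At most $(1-\theta)r+q_0+1$ directions are deleted there. Summing gives the stated count.

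By Lemma 4(a) and a union bound, with probability at least $1/2$, the component of every given vector in every eigenspace keeps at most a fraction $(1+\epsilon)\theta$ of its squared length. Summing over the eigenspaces proves the inequality. ∎

### B Bound for the plug-in rule

**Lemma 6.** *Let $\rho$ be $k$-repairable, and let $\beta_M$ be the sum of the eigenvalues of $C$ other than its $M$ largest. The output $\hat P$ of the plug-in rule satisfies*
$$G_\rho(\hat P)\le2\beta_M+\omega_M(m)+Y.$$
*Here $Y\ge0$ and $\mathbb EY\le12\sqrt{km/T}$. The number $\omega_M(m)$ depends only on $M$ and $m$, and tends to zero as $m\to\infty$.*

**Proof.** For a dataset $\mathbf z=(x_i,x_i')_{i\le m}$,
$$g_{\mathbf z}(P)=\min_\pi\frac1m\sum_i\|P(x_i-x'_{\pi(i)})\|^2,$$
where $\pi$ ranges over permutations. Let $\bar G(P)$ be its expectation over the task and the dataset. For an optimal $\pi$ and a uniform index $i$, the pair $(x_i,x'_{\pi(i)})$ is a coupling of the two groups. Hence $G_\rho\le\bar G$. Set
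$$Y=\bar G(\hat P)-\min_{P\in\mathcal P_k}\bar G(P).$$
It remains to bound $\mathbb EY$, and to bound $\bar G(P^*)$ for a repairing projection $P^*$.

We use the vector-contraction inequality [11]. If real functions $\psi_t$ and vector functions $\phi_t$ satisfy $\psi_t(P)-\psi_t(P')\le\|\phi_t(P)-\phi_t(P')\|$ for all $P,P'$, then, for independent random signs,
$$\mathbb E\sup_P\sum_t\sigma_t\psi_t(P)\le\sqrt2\,\mathbb E\sup_P\sum_{t,a}\sigma_{t,a}\phi_{t,a}(P).$$
Let $u_{t,a}$ range over the $m^2$ differences between points of opposite groups in $\mathbf z_t$. By Cauchy–Schwarz, the hypothesis holds with $\psi_t=g_{\mathbf z_t}$ and $\phi_{t,a}(P)=m^{-1/2}\langle u_{t,a},(I-P)u_{t,a}\rangle$. We have $\|I-P\|_F\le\sqrt k$ and $\|u_{t,a}\|\le2$. Symmetrization gives
$$\mathbb EY\le\frac2T\,\mathbb E\sup_{P\in\mathcal P_k}\sum_t\sigma_tg_{\mathbf z_t}(P)\le\frac{2\sqrt{2k}}{T\sqrt m}\,\mathbb E\Big\|\sum_{t,a}\sigma_{t,a}u_{t,a}u_{t,a}^\top\Big\|_F\le8\sqrt{\frac{2km}T}\le12\sqrt{\frac{km}T}.$$

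Now let $V$ be spanned by the top $\min(M,d)$ eigenvectors of $C$, and put $F=P^*V$. Since $\operatorname{dist}(P^*x,F)\le\operatorname{dist}(x,V)$, the mean of $\operatorname{dist}(P^*x,F)^2$ over tasks and groups is at most $\beta_M$. Partition the unit ball of $F$ into at most $J=(1+4/\delta)^M$ cells of diameter at most $\delta$.

Fix a task repaired by $P^*$. The $2m$ points $P^*x_i,P^*x_i'$ are independent and identically distributed. Label each by the cell that contains its projection onto $F$. Using only these labels, match the two groups within cells as far as possible, and match the remaining points arbitrarily. If the cells have probabilities $p_c$, the expected fraction of remaining points is at most
$$\frac1{2m}\sum_c\sqrt{2mp_c}\le\sqrt{J/m}.$$
Each remaining pair costs at most $4$.

Given the labels, two points matched within a cell are independent and identically distributed. Their components in $F$ differ by at most $\delta$. Their components $\xi,\xi'$ orthogonal to $F$ satisfy $\mathbb E\|\xi-\xi'\|^2\le2\mathbb E\|\xi\|^2$, conditionally on the labels. Summing over the pairs and averaging over tasks,
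$$\bar G(P^*)\le2\beta_M+\delta^2+4\sqrt{J/m}.$$
The lemma follows with $\omega_M(m)=\inf_{\delta>0}\big\{\delta^2+4\sqrt{(1+4/\delta)^M/m}\big\}$. ∎
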